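# Dynamical exponents of the discrete event-chain algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Suwa's event chain for the discrete Gaussian (DG) model never reverses its direction on a one-dimensional lattice, and simulations give it an autocorrelation exponent close to 1/2. We prove this exponent for the chain of $L$ sites with free ends, at every coupling, with the original rates and no refreshment. Every observable of bounded kurtosis has an integrated autocorrelation time of at most order $L^{1/2}$ event sweeps. A matching lower bound holds for a class of observables that contains the longest-wavelength structure factor and the energy. Both bounds follow from one balance law for conditional expectations along the chain. The approach to equilibrium is slower: a mode created by the integer steps stays correlated for order $L$ sweeps. On regular graphs of degree at least three, we show that residual reversals impose a diffusive lower bound. On the square lattice at weak coupling this bound is of order $L^2$ sweeps, along a geometric sequence of sizes. The exponent of the periodic one-dimensional chain remains unproved.

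## 1 Introduction

The statistical error of a Markov chain Monte Carlo average is set by the integrated autocorrelation time $\tau_{\rm int}$ of the observable [1]. For a rough interface of linear size $L$, reversible local updates need at least order $L^2$ sweeps to decorrelate the longest wavelength. Lifting can shorten such times by giving the updates a persistent direction [2,3]. Event chains also pass that direction from one variable to the next [4,5].

Suwa [6] recently constructed an event chain with finite steps and determined its smallest reversal rate for prescribed bond currents. For the DG model this rate vanishes when sites have at most two neighbors, and no odd bond function removes it for three or more. The consequences for $\tau_{\rm int}$ were studied numerically. On the periodic chain, the structure factor $S_1$ gave the size exponent $0.503\pm0.016$. A displacement argument in [6] suggests $L^{1/2}$ sweeps as a lower limit but, as noted there, does not bound a signed correlation integral. On the square lattice, a crossover to $L^2$ was predicted.

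The closest rigorous work concerns other processes. The event chain for a real-valued harmonic chain is a self-repelling walk [7]. Exact exponents for such walks come from a Markov description of their local times [8,9]. We know no such description for Suwa's chain, whose move rate couples the two bonds at the active site. For the real-valued chain on a ring, Eberle and Lörler [10] proved that relaxation takes at least order $L^{1/2}$ sweeps, and at most order $L$ sweeps when the active site is refreshed at a suitable rate. For the lifted exclusion process, simulations and numerical Bethe-ansatz solutions indicate two time scales, $L^{1/2}$ and $L$ sweeps [11,12].

Here we turn both cases of Suwa's dichotomy into theorems on autocorrelation times.

1. On the chain with free ends, $\tau_{\rm int}(S_1)$ is bounded above and below by constant multiples of $L^{1/2}$ sweeps. The upper bound holds for all observables of bounded kurtosis (Theorem 1).
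2. The same chain needs at least order $L$ sweeps to forget its initial state (Theorem 2). Theorem 1 therefore cannot follow from a bound on the relaxation time.
3. With three or more neighbors per site, the nearest-neighbor event chain obeys a diffusive lower bound (Theorem 3).

Our method reveals the height differences one bond at a time, an idea familiar from the martingale method of Lu and Yau [13]. The new ingredient is a balance law for the revealed part of a solution of the Poisson equation.

Section 2 recalls the algorithm and Section 3 states the balance law. Section 4 derives the theorems, and Section 5 discusses their scope. The appendices prove the supporting estimates.

## 2 Nearest-neighbor lifting for integer heights

### 2.1 Lifted state and rates

On a finite connected simple graph with $N$ sites, the DG law is
$$\pi(h)\propto\exp\Big[-K\sum_{\langle ij\rangle}(h_i-h_j)^2\Big],\qquad K>0,$$
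where the integer heights are taken modulo a common shift. We write $\mathbb E$ and $\|\cdot\|_p$ for the stationary expectation and norms, with $\|\cdot\|=\|\cdot\|_2$. Constants $C$ depend only on $K$ and the degrees unless stated otherwise. The symbol $\asymp$ denotes equality up to such factors.

Let $T_i$ raise $h_i$ by one, and put $U_i=\sum_{j\sim i}(h_i-h_j)$. At a site of degree $D$, the law of $U_i$ given the other heights is $p(U)\propto e^{-KU^2/D}$ on one residue class modulo $D$. Its mean $c_i$ is the *residual*. After division by $2K$, the move rates of [6] are given by
$$G(U):=p(U)r^+(U)=p(U+D)r^-(U+D)=\sum_{U'\le U}(c_i-U')p(U'). \tag{1}$$
From the lifted state $(h,i,\epsilon)$, with $\epsilon=\pm1$, there are three kinds of events:

- a move $h\to T_i^\epsilon h$, at rate $r_i^\epsilon=r^\epsilon(U_i)$;
- a handoff $i\to j$ to a neighbor, at rate $[\epsilon(h_i-h_j)]_+$;
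- a reversal $\epsilon\to-\epsilon$, at rate $[-\epsilon c_i]_+$.

The process does not explode, and $\pi$ with uniform $(i,\epsilon)$ is stationary [6, App. A]. Equation (1) gives
$$r_i^+-r_i^-=c_i-U_i,\qquad \pi(h)r_i^+(h)=\pi(T_ih)r_i^-(T_ih). \tag{2}$$

The sum in (1) also equals $\sum_{U'>U}(U'-c_i)p(U')$. Use the first form when $U+D/2\le c_i$, and the second otherwise. All terms are then positive, and the sum is comparable to its term nearest $c_i$. Hence
$$G(U)\asymp(1+|U|)\min\{p(U),p(U+D)\},\qquad e^{-C(1+|U|)}\le r^\pm(U)\le C(1+|U|). \tag{3}$$

We also use the standard Gaussian bound, obtained by completing the square and applying Poisson summation [14]. With $\Delta$ the graph Laplacian,
$$\mathbb E\,e^{(a,h)}\le\exp\big[(a,(-\Delta)^{-1}a)/4K\big]\qquad\text{when }\textstyle\sum_j a_j=0. \tag{4}$$
In particular, the height difference across a bond has all exponential moments, uniformly in $N$.

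### 2.2 Autocorrelation time

Let $Q$ be the generator, $\langle\cdot,\cdot\rangle$ the stationary inner product, and $\mathcal E(u)=-\langle u,Qu\rangle$. For a centered observable $F\in L^4$, put $u_\lambda=(\lambda-Q)^{-1}F$. Then $\langle F,u_\lambda\rangle$ is the Laplace transform of the autocovariance of $F$.

An event sweep consists of $N$ events. The mean event rate $\nu$ satisfies $\nu\asymp1$ by (3) and (4). The time measured in [6] is
$$\tau_{\rm int}(F)=\frac{\nu}{N}\lim_{\lambda\downarrow0}\frac{\langle F,u_\lambda\rangle}{\|F\|^2}.$$
Our upper bounds hold for the upper limit and our lower bounds for the lower limit. Observables are centered before $\tau_{\rm int}$ is evaluated.

We use three standard facts:
$$\|\lambda u_\lambda\|_4\le\|F\|_4,\qquad \langle F,u_\lambda\rangle=\lambda\|u_\lambda\|^2+\mathcal E(u_\lambda),\qquad \mathbb E\Big(\int_0^tF\,ds\Big)^2\le Ct\,\langle F,u_{1/t}\rangle. \tag{5}$$
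The last follows by writing $F=\lambda u_\lambda-Qu_\lambda$ with $\lambda=1/t$. The Dynkin martingale of $u_\lambda$ has variance $2t\mathcal E(u_\lambda)$, and the remaining terms have second moments at most $C\|u_\lambda\|^2$ [15].

## 3 Flux balance on the open chain

### 3.1 The conserved flux

The *open chain* has sites $0,\dots,n$, with $N=L=n+1\ge4$. All residuals vanish by symmetry, so the direction is conserved. We work in the sector $\epsilon=+1$; the other sector is its image under $h\mapsto-h$.

The differences $\eta_k=h_k-h_{k-1}$, $1\le k\le n$, are independent, with law $w(x)\propto e^{-Kx^2}$ and variance $\sigma^2$. Put $\eta_0=\eta_{n+1}=0$, so that $U_i=\eta_i-\eta_{i+1}$. Let $\mathcal F_k$ be generated by $\eta_1,\dots,\eta_k$, and let $\mathbb E_k$ be the conditional expectation given $\mathcal F_k$.

A function of the lifted state is a vector $g=(g_i(h))$, and
$$(Qg)_i=r_i^+(g_i\circ T_i-g_i)+[\eta_i]_+(g_{i-1}-g_i)+[-\eta_{i+1}]_+(g_{i+1}-g_i).$$
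Put $\Gamma_i(f,g)=Q(fg)_i-f_i(Qg)_i-g_i(Qf)_i$. This is the sum, over the three events, of the rate times the increments of $f$ and $g$.

Define the flux through bond $i$ by
$$\Phi_ig=[\eta_i]_+g_{i-1}-[-\eta_i]_+g_i .$$
For a test function $V(h)$, Eq. (2) gives
$$\mathbb E[V(Qg)_i]=\mathbb E[V(\Phi_ig-\Phi_{i+1}g)]+\mathbb E[r_i^-g_i(V\circ T_i^{-1}-V)]. \tag{6}$$
Taking $g=1$ and $V=\eta_i$, or $V=\eta_1$ when $i=0$, shows that $\mathbb E r_i^\pm=\sigma^2$ at every site.

For the rest of this section, fix $f\in L^4$ with $\phi=Qf\in L^4$. The rates have all moments, so the expectations below converge absolutely. Write
$$e_i=\mathbb E\,\Gamma_i(f,f),\qquad E=\sum_ie_i=-2\sum_i\mathbb E[f_i\phi_i]=2L\,\mathcal E(f),$$
$$P_m=\sum_{i=0}^n\|\mathbb E_m\phi_i\|_4,\qquad P=P_n.$$

An $\mathcal F_k$-measurable $V$ is invariant under $T_i$ for $i>k$. Summing (6) over these sites, and using $\Phi_{n+1}=0$, gives
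$$J_k:=\mathbb E_k\Phi_{k+1}f=\sum_{i>k}\mathbb E_k\phi_i. \tag{7}$$
Orthogonality of martingale increments and Minkowski's inequality imply
$$\|J_k\|\le P_k,\qquad\Big(\sum_k\|J_k-J_{k-1}\|^2\Big)^{1/2}\le2\sum_i\|\phi_i\|\le 2P. \tag{8}$$

### 3.2 Local equilibrium

Let $\bar f_i$ be the average of $f_i$ over the conditional law of $h_i$. The next two lemmas are proved in Appendix A.

**Lemma 1.** For $0\le i\le n$ and $0\le k<n$,
$$\mathbb E[(1+|U_i|)(f_i-\bar f_i)^2]\le Ce_i,\qquad \|f_{k+1}-f_k\|^2\le C(e_k+e_{k+1}).$$

An invariant function has $E=0$, so by Lemma 1 it is constant. The open chain is therefore ergodic in each sector.

The second lemma says that $f$ is nearly linear in the two bonds at the active site, with a slope fixed by the flux. For $1\le k<n$, define $\zeta_k$ by
$$\mathbb E_{k+1}f_k=\mathbb E_{k-1}f_k+\sigma^{-2}(\eta_k+\eta_{k+1})J_{k-1}+\zeta_k. \tag{9}$$

**Lemma 2.** We have
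$$\sum_k\|\zeta_k\|^2\le C\Big(E+\sum_k\|J_k-J_{k-1}\|^2\Big).$$
For $q=1$ and for $q=\eta_{k+1}$,
$$\mathbb E\big[(1+|\eta_k|)(\mathbb E_k[q\zeta_k])^2\big]\le C(\|\zeta_k\|^2+e_k).$$

### 3.3 The balance law

We follow the part of $f_k$ that is determined by the bonds to the left of the active site. Define
$$R_k=\sigma^{-2}\mathbb E_{k-1}[r_k^-f_k]\qquad(1\le k\le n),$$
$$Z_m=\max_{k\le m}\|R_k\|,\qquad X_m=\max_{i\le m}\|\mathbb E_mf_i\|_{4/3}.$$

**Proposition 3.** For $1\le k<n$,
$$\sigma^2\big(\|R_{k+1}\|^2-\|R_k\|^2\big)=-\|J_{k-1}\|^2-2\sum_{i\ge k}\mathbb E[R_k\eta_{k+1}\phi_i]+\beta_k+\omega_k, \tag{10}$$
where, for every $m\le n$,
$$\Big|\sum_{k<m}\beta_k\Big|\le C\sqrt m\,X_m\sum_{i<m}\|\mathbb E_m\phi_i\|_4,\qquad \sum_k|\omega_k|\le C\sqrt L\,(E+P^2).$$

The quantity $R_1$ is a constant. We may make it zero by subtracting a constant from $f$.

**Proposition 4.** If $R_1=0$, then for $1\le m\le n$,
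$$X_m^2+Z_m^2\le C\big[mP_m^2+\sqrt L\,(E+P^2)\big].$$

Appendices B and C prove these propositions. The factor $\sqrt L$ in front of $E$ produces the upper bound on $\tau_{\rm int}$. The exact coefficients in (10) produce the lower bound.

## 4 Results

### 4.1 The exponent one half

Call a function $F(h)$ with mean zero and variance one *$M$-extended* if, for $1\le k\le n$,
$$\|\mathbb E_kF\|_4\le M\|\mathbb E_kF\|,\qquad \|\mathbb E_kF\|\ge M^{-1}(k/L)^M .$$
The second condition asks that an initial stretch of the chain carry a polynomial share of the variance. As in [6], let $S_1=L^{-1}\big|\sum_jh_je^{2\pi\mathrm ij/L}\big|^2$.

**Theorem 1.** *Consider the open chain at any coupling $K>0$.*

*(a) Every nonzero centered $F(h,i)\in L^4$ satisfies*
$$\tau_{\rm int}(F)\le CL^{1/2}\,\frac{\|F\|_4^2}{\|F\|^2},$$
*and for every $t>0$,*
$$\mathbb E\Big(\frac1t\int_0^tF\,ds\Big)^2\le\frac{CL^{3/2}\|F\|_4^2}{t}.$$

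*(b) For each $M$ there is $C_M$, depending also on $K$, such that every $M$-extended $F$ has $\tau_{\rm int}(F)\ge L^{1/2}/C_M$ when $L\ge C_M$.*

*(c) For large $L$, both $S_1$ and the energy $\sum_k\eta_k^2$ have $\tau_{\rm int}\asymp L^{1/2}$.*

*Proof of (a).* Let $f$ be $u_\lambda$ minus the constant that makes $R_1=0$. Then $\phi=\lambda u_\lambda-F$, so $P\le2L\|F\|_4$ by (5). Hölder's inequality gives $E\le2X_nP$.

Proposition 4 yields $X_n^2\le C(LP^2+\sqrt L\,X_nP)$, and hence $X_n\le C\sqrt L\,P$. For every $\lambda>0$ it follows that
$$\langle F,u_\lambda\rangle=\langle F,f\rangle\le X_n\|F\|_4\le CL^{3/2}\|F\|_4^2 .$$
The definition of $\tau_{\rm int}$ and (5) give the two claims. ∎

*Proof of (b).* Suppose the claim fails. Then there are sizes $L\to\infty$ and $M$-extended observables $F$ with $\tau_{\rm int}(F)=o(L^{1/2})$. Constants in this proof may depend on $M$.

By the mean ergodic theorem, $\lambda u_\lambda\to0$ in $L^4$ as $\lambda\downarrow0$. For each $L$ we can therefore choose $\lambda$ such that $f$, defined as in (a), satisfies
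$$\max_i\|\phi_i+F\|_4\le1/L,\qquad E\le 2L\langle F,u_\lambda\rangle=o(L^{5/2}).$$
In particular, $\sqrt L\,(E+P^2)=o(L^3)$.

Put $v_k=\|\mathbb E_kF\|^2$ and $\rho_k=\sigma^2\|R_k\|^2/L^3$. The sequence $v_k$ is nondecreasing and at most one. Since $P_m\le ML\sqrt{v_m}+1$, Proposition 4 gives, uniformly in $m$,
$$\rho_m+X_m^2/L^3\le C(m/L)v_m+o(1). \tag{11}$$

Fix a small $\alpha>0$, and set $k_0=\lceil\alpha^2L\rceil$, $k_1=\lfloor\alpha L\rfloor$ and $\ell=\log(1/\alpha)$. Constants will not depend on $\alpha$, and $o(1)$ refers to $L\to\infty$ at fixed $\alpha$.

Replace $\phi_i$ by $-F$ in the first two terms on the right of (10). By (7), (11) and Bessel's inequality, the changes have absolute sum $O(L^2)$. The flux becomes $J_{k-1}=-(L-k)\mathbb E_{k-1}F$, and
$$|\mathbb E[R_k\eta_{k+1}F]|\le\sigma\|R_k\|\sqrt{v_{k+1}-v_k}.$$
Replacing $v_{k-1}$ by $v_{k+1}$ in the flux term adds a further total error $O(L^2)$. Thus, for $k<k_1$,
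$$\rho_{k+1}-\rho_k\le-\frac{(1-\alpha)^2}{L}v_{k+1}+2\sqrt{\frac{\rho_k(v_{k+1}-v_k)}{L}}+\Sigma_{k+1}-\Sigma_k+\omega_k' .$$
Here $\sum_k|\omega_k'|=o(1)$ and $\Sigma_m=L^{-3}\sum_{k<m}\beta_k$. Proposition 3 and (11) give
$$|\Sigma_m|\le C\alpha^2v_m+o(1)\qquad(m\le k_1).$$

For $k\ge k_0$ define $y_k=\rho_k/v_k\ge0$ and $\theta_k=1-v_k/v_{k+1}$. Since $F$ is $M$-extended, $v_{k_0}\ge M^{-2}\alpha^{4M}$. Consequently
$$\sum_{k\ge k_0}\theta_k\le\log(1/v_{k_0})\le C\ell.$$
Dividing the recursion by $v_{k+1}$ gives
$$y_{k+1}-y_k\le-\frac{(1-\alpha)^2}{L}+2\sqrt{\frac{y_k\theta_k}{L}}-y_k\theta_k+\frac{\Sigma_{k+1}-\Sigma_k+\omega_k'}{v_{k+1}}. \tag{12}$$
Summation by parts controls the last term. For $k_0\le m\le k_1$,
$$\sum_{k=k_0}^{m-1}\frac{\Sigma_{k+1}-\Sigma_k}{v_{k+1}}=\frac{\Sigma_m}{v_m}-\frac{\Sigma_{k_0}}{v_{k_0}}+\sum_{k=k_0}^{m-1}\frac{\Sigma_k}{v_k}\theta_k\le C\alpha^2\ell+o(1).$$

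We use (12) twice. First, $2\sqrt{y\theta/L}-y\theta\le1/L$, so the first three terms on its right sum to at most $2\alpha/L$. Also $y_{k_0}\le C\alpha^2+o(1)$ by (11). Hence
$$y_m\le C\alpha^2\ell+o(1)\qquad(k_0\le m\le k_1).$$

Second, insert this bound into the square root, discard $-y_k\theta_k$, and apply the Cauchy–Schwarz inequality to the sum over $k$. This gives
$$0\le y_{k_1}\le-(1-\alpha)^2(\alpha-\alpha^2)+C\alpha^{3/2}\ell+o(1).$$
The right side is negative for small $\alpha$ and large $L$, a contradiction. ∎

*Proof of (c).* Write $\sum_jh_je^{2\pi\mathrm ij/L}=\sum_ka_k\eta_k$, where
$$a_k=-e^{\mathrm i\pi(k-1)/L}\,\frac{\sin(\pi k/L)}{\sin(\pi/L)}.$$
Then
$$L(\mathbb E_mS_1-\mathbb ES_1)=\sum_{k\le m}|a_k|^2(\eta_k^2-\sigma^2)+2\sum_{k<l\le m}\operatorname{Re}(a_k\bar a_l)\eta_k\eta_l .$$
Its $L^4$ norm is at most $C\big\|\sum_{k\le m}a_k\eta_k\big\|_8^2\le Cm^3$, because $|a_k|\le k$.

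The displayed terms are orthogonal, and $\operatorname{Re}(a_k\bar a_l)\ge kl/C$ for $k,l\le L/4$. The $L^2$ norm is therefore at least $m^3/C$ for $m\le L/4$. By monotonicity in $m$, this lower bound extends to all $m$.

For the energy, both norms of $\sum_{k\le m}(\eta_k^2-\sigma^2)$ are of order $\sqrt m$. After normalization, both observables are $M$-extended with $M$ independent of $L$. Parts (a) and (b) apply. ∎

### 4.2 A slow mode of the integer steps

The function $\Psi=\exp(2\pi\mathrm i\sum_jh_j/L)$ is invariant under a common integer shift. Each move multiplies it by $e^{2\pi\mathrm i/L}$.

**Theorem 2.** *On the open chain, $\mathbb E\Psi\to0$ as $L\to\infty$, and in the stationary process*
$$\big|\mathbb E[\Psi(t)\overline{\Psi(0)}]\big|\ge1-C(t+L)/L^2 .$$
*Thus, for large $L$, an autocorrelation keeps modulus at least $1/2$ for $L/C$ event sweeps.*

*Proof.* We have $\Psi=\prod_ke^{-2\pi\mathrm ik\eta_k/L}$. The factors with $L/4\le k\le3L/4$ have means of modulus bounded away from one, so $\mathbb E\Psi\to0$.

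Let $\psi_i=r_i^+-\sigma^2$ and $f=(\lambda-Q)^{-1}\psi$. By (5),
$$\mathcal D:=\sum_i\mathbb E[f_i\psi_i]=\lambda\sum_i\|f_i\|^2+E/2 .$$
Since $\mathbb E_k\psi_i=0$ for $i>k$, Eq. (7) reads $J_k=\lambda\sum_{i>k}\mathbb E_kf_i$. The argument for (8) then gives
$$\sum_k\|J_k-J_{k-1}\|^2\le4\lambda L\,\mathcal D.$$

At an interior site, $\psi_k$ is a centered function of $\eta_k-\eta_{k+1}$. The symmetry $(\eta_k,\eta_{k+1})\mapsto(-\eta_{k+1},-\eta_k)$ makes it orthogonal to $\eta_k+\eta_{k+1}$. Hence $\mathbb E[f_k\psi_k]=\mathbb E[\zeta_k\psi_k]$. At an end site, $|\mathbb E[f_i\psi_i]|\le C\sqrt{e_i}$ by Lemma 1.

Lemma 2 now gives $\mathcal D\le C\sqrt{L(1+\lambda L)\mathcal D}$. In other words, $\langle\psi,f\rangle\le C(1+\lambda L)$.

Let $\mathcal N_t$ count the moves up to time $t$. Then $\mathcal N_t-\sigma^2t$ is the sum of $\int_0^t\psi\,ds$ and a martingale of variance $\sigma^2t$. By (5),
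$$\mathbb E(\mathcal N_t-\sigma^2t)^2\le C(t+L).$$
Finally, $\Psi(t)\overline{\Psi(0)}=e^{2\pi\mathrm i\mathcal N_t/L}$, and $\cos x\ge1-x^2/2$ proves the claim. ∎

This mode oscillates with a period of order one sweep. Its contribution cancels in time averages, consistently with Theorem 1(a).

### 4.3 Residual currents with three or more neighbors

Write $\nabla_iF=F\circ T_i-F$. On the periodic lattice with $N=L^d$ sites, let
$$S_1=\frac1{dN}\sum_{\mu=1}^d|\hat h_\mu|^2,\qquad \hat h_\mu=\sum_xh_xe^{2\pi\mathrm ix_\mu/L}.$$

**Theorem 3.** *On every finite connected $D$-regular graph with $D\ge3$, and for every $K>0$, each nonconstant $F(h)\in L^4$ with $\nabla_iF\in L^4$ satisfies*
$$\tau_{\rm int}(F)\ge\frac{\operatorname{Var}F}{C\sum_i\|\nabla_iF\|_4^2}. \tag{13}$$
*On periodic lattices with $d\ge2$ and $L\ge3$, it follows that*
$$\tau_{\rm int}(\operatorname{Re}\hat h_1)\ge\frac{\mathbb ES_1}{C},\qquad\tau_{\rm int}(S_1)\ge\frac{\operatorname{Var}S_1}{CL^2}.$$
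*For $d=2$ there are $K_0>0$ and an integer $L_*>1$ such that, for $K\le K_0$ and all large powers $L$ of $L_*$,*
$$\tau_{\rm int}(S_1)\ge L^2/C .$$

Up to the fourth moment, (13) is the usual variational bound for a reversible sampler with unit steps. The proof is in Appendix D.

## 5 Discussion and conclusions

The presence or absence of residual reversals decides the exponent in the cases treated here. The reversal-free open chain has $\tau_{\rm int}(S_1)\asymp L^{1/2}$ at every coupling. On the square lattice at weak coupling, the residual is very small but still forces at least order $L^2$ sweeps. This establishes, in that regime, the loss of the speed-up predicted in [6]. The constant in Theorem 3 involves the smallest nonzero residual, so the theorem is compatible with the small exponents measured at accessible sizes.

Theorem 2 separates two uses of the open chain. Equilibrium averages converge on the scale of $L^{1/2}$ sweeps, while the law of the whole configuration needs at least order $L$ sweeps. These are the two scales reported for the lifted exclusion process [11,12].

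Two limitations remain. First, the one-dimensional simulations of [6] are periodic, whereas Theorems 1 and 2 assume free ends. A free end fixes the flux in (7). On a ring there is an additional circulating flux, which our argument does not control. Second, Theorem 3 concerns nearest-neighbor lifting and says nothing about the cumulative matching of [6].

## Appendix A. Local inequalities

### Proof of Lemma 1

Fix the heights other than $h_i$. List the possible values of $U_i$ as $U^{(j)}=U^{(0)}+jD$, with $|U^{(0)}|$ minimal, and let $g_j$ be the corresponding values of $f_i$. For $j\ge1$, the Cauchy–Schwarz inequality gives
$$(g_j-g_0)^2\le\sum_{m=1}^j2^{j-m+1}(g_m-g_{m-1})^2 .$$
By Gaussian decay and (3),
$$\sum_{j\ge m}2^{j-m}(1+|U^{(j)}|)\,p(U^{(j)})\le C\,G(U^{(m-1)}).$$
Negative $j$ are treated in the same way. This proves the first inequality with $g_0$ in place of the conditional mean. Replacing $g_0$ by the mean changes only the constant.

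For the second inequality, the handoff terms give
$$\mathbb E[|\eta_{k+1}|(f_{k+1}-f_k)^2]\le e_k+e_{k+1}.$$
It remains to treat configurations with $(\eta_k,\eta_{k+1},\eta_{k+2})=(x,0,z)$. Let $a=\pm1$ have the sign of $x$ and $b=\pm2$ the sign of $z$, counting zero as positive. Consider the path
$$(x,0,z)\to(x-a,a,z)\to(x-a,a+b,z-b)\to(x,b,z-b)\to(x,0,z).$$
Its four stages use moves at the sites $k$, $k+1$, $k$, $k+1$, traversed in either direction. Between stages the middle coordinate is nonzero, so a handoff edge is available. At an end of the chain, omit the missing coordinate.

We obtain a path of nine edges from $(h,k)$ to $(h,k+1)$. Every configuration on it has weight at least $\pi(h)/C$. By (3), each edge has coefficient at least $\pi(h)/C$ in $e_k+e_{k+1}$. Each edge is used by boundedly many $h$. Applying the Cauchy–Schwarz inequality along the paths proves the claim. ∎

### Functions of a sum

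Let $x,y$ be independent with law $w$, and let $w_2$ be the law of $x+y$. Then $w_2(s)\ge e^{-Ks^2/2}/C$. The form $x^2+2y^2-(x+y)^2/2$ is positive definite, so
$$\sum_{x,y}(1+|x|)(1+y^2)\frac{w(x)w(y)^2}{w_2(x+y)}<\infty. \tag{A1}$$
In particular, the operator $\mathsf Ka=\mathbb E[a(x)\mid x+y]$ is Hilbert–Schmidt. Its singular values were used for related projection inequalities by Johnson [16].

For centered $a$, the squared distance of $a(x)+a(y)$ from the functions of $x+y$ is $2\|a\|^2-4\|\mathsf Ka\|^2$. It vanishes only when $a$ is affine. Since $\mathsf K$ is compact, this squared distance is at least $\|a\|^2/C_0$, for some $C_0<\infty$, whenever $a$ is orthogonal to the affine functions. For such $a$ we conclude:
$$\text{if }a(x)+a(y)+b(x,y)\text{ is a function of }x+y,\text{ then }\|a\|^2\le C_0\|b\|^2. \tag{A2}$$

### Proof of Lemma 2

Decompose
$$(\mathbb E_k-\mathbb E_{k-1})f_k=s_k\eta_k+a_k,\qquad s_k=\sigma^{-2}\mathbb E_{k-1}[\eta_kf_k].$$
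Since $\Phi_kf=\eta_kf_k+[\eta_k]_+(f_{k-1}-f_k)$, we have
$$\|\sigma^2s_k-J_{k-1}\|^2\le Ce_k. \tag{A3}$$

Fix $1\le k<n$ and write $(x,y)=(\eta_k,\eta_{k+1})$. Let $\approx$ denote equality up to an $L^2$ error $C\kappa_k$, where
$$\kappa_k^2=e_k+e_{k+1}+\|J_k-J_{k-1}\|^2 .$$
Given $\mathcal F_{k-1}$, the function $g=\mathbb E_{k+1}\bar f_k$ depends only on $x+y$. By Lemma 1,
$$g\approx\mathbb E_{k+1}f_k\approx\mathbb E_{k+1}f_{k+1}.$$

Conditionally on $\mathcal F_{k-1}$, take the orthogonal decomposition
$$g=\mathbb E_{k-1}g+s\,(x+y)+a(x)+a(y)+b'(x)\,y+b''(x,y).$$
Here $a$ is orthogonal to the affine functions, $b'$ and $b''$ have mean zero in $x$, and $b''$ is orthogonal to $1$ and $y$ for every $x$.

Comparing the two martingale increments of $g$ with those of $f_k$ and $f_{k+1}$ gives
$$s\approx s_k,\qquad a(x)\approx a_k,\qquad s+b'\approx s_{k+1},\qquad a(y)+b''\approx a_{k+1}.$$
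By (A3), $s_{k+1}\approx s_k$, and hence $b'\approx0$. Orthogonality and (A2) give
$$(1+1/C_0)\|a\|^2\le\|a(y)+b''\|^2+\|b'y\|^2 .$$
Therefore
$$\|a_k\|\le(1+1/C_0)^{-1/2}\|a_{k+1}\|+C\kappa_k.$$

At the free end $\bar f_n=\mathbb E_{n-1}f_n$, so $\|a_n\|^2\le Ce_n$ by Lemma 1. Iterating the contraction yields $\sum_k\|a_k\|^2\le C\sum_k\kappa_k^2$. Finally, (A3) gives $\zeta_k\approx a_k+a_{k+1}$. This proves the first assertion.

For the second, split $\zeta_k=\zeta'+\zeta''$ with $\zeta''=\mathbb E_{k+1}(f_k-\bar f_k)$. Lemma 1 gives $\mathbb E[(1+|x-y|)\zeta''^2]\le Ce_k$. Since $1+|x|\le(1+|y|)(1+|x-y|)$, the Cauchy–Schwarz inequality in $y$ gives
$$(1+|x|)(\mathbb E_k[q\zeta''])^2\le C\,\mathbb E_k[(1+|x-y|)\zeta''^2].$$

Given $\mathcal F_{k-1}$, the part $\zeta'$ depends only on $x+y$. Hence
$$(\mathbb E_k[q\zeta'])^2\le\mathbb E_{k-1}[\zeta'^2]\sum_y\frac{q^2w(y)^2}{w_2(x+y)}.$$
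Multiply by $1+|x|$, average, and use (A1) together with $\|\zeta'\|\le\|\zeta_k\|+C\sqrt{e_k}$. ∎

## Appendix B. Proof of the balance law

### Local expansions

Put
$$\delta_k^2=e_k+e_{k+1}+\|\zeta_k\|^2+\|\zeta_{k+1}\|^2,$$
omitting terms whose index is out of range. By Lemma 2 and (8),
$$\sum_k\delta_k^2\le C(E+P^2). \tag{B1}$$

At fixed $k$, define the vectors
$$A=\mathbb E_kf,\qquad B=\mathbb E_k[\eta_{k+1}f].$$
For any vector $g$, let $\hat g=g_{k-1}$ if $\eta_k>0$, and $\hat g=g_k$ otherwise. Then $\Phi_kg=\eta_k\hat g$. Write $\|Y\|_*^2=\mathbb E[(1+|\eta_k|)Y^2]$ and $J=J_{k-1}$.

For $k<n$, Eq. (9) gives
$$A_k=\mathbb E_{k-1}f_k+\sigma^{-2}\eta_kJ+\mathbb E_k\zeta_k,\qquad B_k=J+\mathbb E_k[\eta_{k+1}\zeta_k].$$
The rate $r_k^-$ is a function of $\eta_k-\eta_{k+1}$, and so it is orthogonal to $\eta_k+\eta_{k+1}$. Hence $\|R_k-\mathbb E_{k-1}f_k\|\le C\|\zeta_k\|$. At the free end, Lemma 1 gives $\|R_n-\mathbb E_{n-1}f_n\|\le C\sqrt{e_n}$.

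The handoff term of $e_k$ bounds $\|\hat A-A_k\|_*$ and $\|\hat B-B_k\|_*$ by $C\sqrt{e_k}$. With Lemmas 1 and 2 we obtain, for $k<n$,
$$\|\hat A-R_k-\sigma^{-2}\eta_kJ\|_*+\|\hat B-J\|_*+\|R_{k+1}-R_k-\sigma^{-2}\eta_kJ\|\le C\delta_k. \tag{B2}$$
For all $k\le n$, using Lemma 1 directly when $k=n$, we also have
$$\|\hat A-R_k\|_*+\|A_k-R_k\|\le C(\|J\|+\delta_k). \tag{B3}$$

### The identity

Apply (6) with $g=f$ and $V=R_k\eta_{k+1}$, and sum over $i\ge k$. Among these sites, only $k$ and $k+1$ change $V$: the difference $V\circ T_i^{-1}-V$ equals $R_k$ for $i=k$ and $-R_k$ for $i=k+1$. Thus
$$\sum_{i\ge k}\mathbb E[R_k\eta_{k+1}\phi_i]=\mathbb E[\eta_kR_k\hat B]-\sigma^2\mathbb E[R_k(R_{k+1}-R_k)].$$
Writing $R_k=\hat A-(\hat A-R_k)$ in the first term on the right gives
$$\begin{aligned}\sigma^2(\|R_{k+1}\|^2-\|R_k\|^2)={}&\sigma^2\|R_{k+1}-R_k\|^2-2\mathbb E[\eta_k(\hat A-R_k)\hat B]\\&-2\sum_{i\ge k}\mathbb E[R_k\eta_{k+1}\phi_i]+2\,\mathbb E\,\Phi_k(AB).\end{aligned}$$
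By (B2), the first two terms on the right equal
$$\|J\|^2-2\|J\|^2+O(\delta_k\|J\|+\delta_k^2).$$

For the last term, sum (6) over $i<k$ with $V=1$ and $g=AB$:
$$\mathbb E\,\Phi_k(AB)=-\sum_{i<k}\mathbb E\big[A_i(QB)_i+B_i(QA)_i+\Gamma_i(A,B)\big].$$
The events at a site $i<k$ involve only $\eta_1,\dots,\eta_k$. Hence
$$(QA)_i=\mathbb E_k\phi_i,\qquad (QB)_i=\mathbb E_k[\eta_{k+1}\phi_i].$$
This proves (10), with
$$\beta_k=-2\sum_{i<k}\mathbb E\Big[f_i\big(\mathbb E_k[\eta_{k+1}\phi_i]+\eta_{k+1}\mathbb E_k\phi_i\big)\Big],$$
$$\omega_k=-2\sum_{i<k}\mathbb E\,\Gamma_i(A,B)+O(\delta_k\|J\|+\delta_k^2).$$

### The error terms

For any $Y\in L^2$,
$$\sum_k\|\mathbb E_k[\eta_{k+1}Y]\|^2\le\sigma^2\sum_k\|(\mathbb E_{k+1}-\mathbb E_k)Y\|^2\le\sigma^2\|Y\|^2. \tag{B4}$$
Apply this to each increment of $f$ at site $i$, multiplied by the square root of its rate. Recalling that $A$ and $B$ depend on $k$, we get
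$$\sum_{k>i}\mathbb E\,\Gamma_i(B,B)\le\sigma^2e_i.$$
Jensen's inequality gives $\mathbb E\,\Gamma_i(A,A)\le e_i$ for each $k>i$. Therefore
$$\sum_{k>i}|\mathbb E\,\Gamma_i(A,B)|\le\sigma\sqrt L\,e_i.$$
Together with (B1) and $\|J\|\le P$, this proves the bound on $\sum_k|\omega_k|$.

Next, $\sum_{k<m}\beta_k=-2\sum_{i<m}\mathbb E[f_i(Y_i'+Y_i'')]$, where
$$Y_i'=\sum_{i<k<m}\mathbb E_k[\eta_{k+1}\phi_i],\qquad Y_i''=\sum_{i<k<m}\eta_{k+1}\mathbb E_k\phi_i$$
are $\mathcal F_m$-measurable. We use two inequalities of Burkholder [17]. The $L^4$ norm of a martingale is comparable to that of its square function. It also bounds, up to a constant, the $L^4$ norm of its conditional square function.

The sum $Y_i''$ is a martingale with at most $m$ increments, each of $L^4$ norm at most $C\|\mathbb E_m\phi_i\|_4$. By the Cauchy–Schwarz inequality,
$$|Y_i'|\le\sigma\sqrt m\,\Big(\sum_{k<m}\mathbb E_k\big[(\mathbb E_{k+1}\phi_i-\mathbb E_k\phi_i)^2\big]\Big)^{1/2}.$$
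Consequently
$$\|Y_i'\|_4+\|Y_i''\|_4\le C\sqrt m\,\|\mathbb E_m\phi_i\|_4.$$
Hölder's inequality completes the proof of Proposition 3. ∎

## Appendix C. Proof of the size bound

Sum (10), discard $-\|J_{k-1}\|^2$, and apply (B4) to $\mathbb E_m\phi_i$ in the second term. Since $X_m$ and $P_m$ are nondecreasing in $m$,
$$Z_m^2\le C\big[\sqrt m\,P_m(Z_m+X_m)+\sqrt L\,(E+P^2)\big]. \tag{C1}$$

To bound $X_m$, use the notation of Appendix B with $k=m$. Fix $j<m$, and let
$$H=h_m-h_j,\qquad\chi(x)=\sqrt m\arctan(x/\sqrt m),\qquad W=r_j^-\,[\chi(H+1)-\chi(H)].$$
Apply (6) with $g=A^2$ and $V=\chi(H)$, and sum over $i<m$. Only $T_j$ changes $V$, so
$$\mathbb E[WA_j^2]=\sum_{i<m}\mathbb E\big[\chi(H)\big(2A_i\mathbb E_m\phi_i+\Gamma_i(A,A)\big)\big]+\mathbb E[\chi(H)\eta_m\hat A^2].$$
Because $|\chi|\le2\sqrt m$, the sum is at most $C\sqrt m\,(X_mP_m+E)$.

In the boundary term write $\hat A=R_m+\xi$. The part containing $\xi^2$ is at most $2\sqrt m\,\|\xi\|_*^2$.

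In the other two parts, replace $\chi(H)$ by the $\mathcal F_{m-1}$-measurable quantity $\chi(H-\eta_m)$. Since $\chi$ is 1-Lipschitz, the error is at most $C(\|R_m\|^2+\|\xi\|^2)$. After this replacement, the part containing $R_m^2$ vanishes. The cross term is at most $C\sqrt m\,\|R_m\|\,\|J_{m-1}\|$, because $\mathbb E_{m-1}[\eta_m\xi]=J_{m-1}$.

By (8), (B1) and (B3), we conclude that
$$\mathbb E[WA_j^2]\le C\big[\sqrt m\,X_mP_m+Z_m^2+mP_m^2+\sqrt L\,(E+P^2)\big]. \tag{C2}$$

By (3),
$$W^{-1}\le Ce^{C|U_j|}(1+H^2/m).$$
The variable $H$ is a sum of at most $m$ independent centered differences, so $\mathbb EW^{-2}\le C$. Hölder's inequality gives
$$\|A_j\|_{4/3}^2\le\mathbb E[WA_j^2]\,(\mathbb EW^{-2})^{1/2}\le C\,\mathbb E[WA_j^2].$$
The case $j=m$ is covered by (B3). Thus $X_m^2$ is also bounded by the right side of (C2).

Combining this with (C1) gives
$$(X_m+Z_m)^2\le C\big[\sqrt m\,P_m(X_m+Z_m)+mP_m^2+\sqrt L\,(E+P^2)\big].$$
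Both $X_m$ and $Z_m$ are finite, so Proposition 4 follows. ∎

## Appendix D. Residual reversals and the diffusive bound

### Zeros of the residual

The residual of the class $g+D\mathbb Z$ is a nonzero multiple of $\vartheta'(g)/\vartheta(g)$, where $\vartheta(g)=\sum_me^{-K(g+Dm)^2/D}$. Poisson summation and Jacobi's triple product give, for some $q\in(0,1)$,
$$\vartheta(g)\propto\prod_{m\ge1}\big(1+2q^{2m-1}\cos(2\pi g/D)+q^{4m-2}\big).$$
Hence $c_i=0$ exactly when $2U_i\equiv0\pmod D$, and otherwise $|c_i|\ge1/C$. For $D\ge3$, raising one neighbor of $i$ by one turns a zero residual into a nonzero one.

### Comparing the two directions

Let $u\in L^4$ and write $u_i^\pm=u(\cdot,i,\pm)$. Let $\Xi_i$ be the sum of the absolute height differences over all bonds that touch $i$ or a neighbor of $i$. We claim that, for some constant $C_1$,
$$\frac1N\sum_i\mathbb E\big[e^{-C_1\Xi_i}(u_i^+-u_i^-)^2\big]\le C\,\mathcal E(u). \tag{D1}$$

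If $c_i\ne0$, a reversal edge joins $(h,i,+)$ and $(h,i,-)$. Otherwise, fix a neighbor $j$ and choose $s\in\{0,1,2\}$ with $h_i+s\notin\{h_j,h_j+1\}$. In the positive sector, follow this path:

1. Raise $h_i$ by $s$.
2. Cross the handoff edge to $j$.
3. Raise $h_j$ by one.
4. Cross the handoff edge back to $i$.

Edges may be traversed in either direction. The residual at $i$ is now nonzero. Cross the reversal edge and retrace the path in the negative sector.

The path has bounded length. By (3), each of its edges has coefficient at least $e^{-C_1\Xi_i}\pi(h)/(CN)$ in $\mathcal E(u)$. Each edge lies on boundedly many paths. The Cauchy–Schwarz inequality proves (D1).

### Proof of Theorem 3

Center $F$. Global balance implies that $\langle F,Qu\rangle$ is the sum, over all transitions, of the stationary flow times the decrease of $F$ times the value of $u$ at the destination. Only moves change $F$. Pairing each move with its return step by (2) gives
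$$\langle F,Qu\rangle=\frac1{2N}\sum_i\mathbb E\big[r_i^+\,\nabla_iF\,(u_i^--u_i^+\circ T_i)\big].$$

Split the last factor as $(u_i^--u_i^+)-\nabla_iu_i^+$. Use (D1) for the first part and the move terms of $\mathcal E(u)$ for the second. By (3) and (4), the weights $r_i^+$ and $(r_i^+)^2e^{C_1\Xi_i}$ have bounded second moments. With $\mathcal G=\sum_i\|\nabla_iF\|_4^2$, we obtain
$$|\langle F,Qu\rangle|\le C\sqrt{\mathcal E(u)\,\mathcal G/N}.$$

Take $u=u_\lambda$ and use (5):
$$\|F\|^2\le\lambda\langle F,u_\lambda\rangle+C\sqrt{\langle F,u_\lambda\rangle\,\mathcal G/N}.$$
Letting $\lambda\downarrow0$ proves (13).

For $F=\operatorname{Re}\hat h_1$, lattice symmetry gives $\operatorname{Var}F=N\,\mathbb ES_1/2$, and $\mathcal G=N/2$. For $F=S_1$, Eq. (4) gives $\|\hat h_\mu\|_4^2\le CNL^2$. Since $|\nabla_iS_1|\le CN^{-1}\sum_\mu(|\hat h_\mu|+1)$, we get $\mathcal G\le CL^2$. This proves the two lattice bounds.

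For $d=2$ we use the theorem of Bauerschmidt, Park and Rodriguez [18, Theorem 1.1]. It provides $K_0>0$ and an integer $L_*>1$ with the following property. Let $K\le K_0$, let $L\to\infty$ through the powers of $L_*$, and let $g$ be a smooth function of mean zero on the unit torus. Pair $h$ with $L^{-2}g(x/L)$, recentered to have lattice sum zero. Then the Laplace transform of this pairing converges to that of a centered Gaussian with variance $\kappa\,(g,(-\Delta)^{-1}g)$, where $\kappa=\kappa(K)>0$.

The real and imaginary parts of $\hat h_1/N$ and $\hat h_2/N$ therefore converge jointly to independent nondegenerate Gaussians. Hence
$$\frac{S_1}{L^2}=\frac12\sum_\mu|\hat h_\mu/N|^2$$
has a nonconstant limit in distribution. It follows that $\operatorname{Var}S_1\ge L^4/C$ for large $L$, which proves the last assertion. ∎

## References

[1] A. Sokal, Monte Carlo methods in statistical mechanics: Foundations and new algorithms, in *Functional Integration* (Plenum, 1997), pp. 131–192.

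[2] P. Diaconis, S. Holmes, and R. M. Neal, Analysis of a nonreversible Markov chain sampler, Ann. Appl. Probab. **10**, 726 (2000).

[3] F. Chen, L. Lovász, and I. Pak, Lifting Markov chains to speed up mixing, in *Proc. 31st ACM STOC* (1999), p. 275.

[4] E. P. Bernard, W. Krauth, and D. B. Wilson, Event-chain Monte Carlo algorithms for hard-sphere systems, Phys. Rev. E **80**, 056704 (2009).

[5] M. Michel, S. C. Kapfer, and W. Krauth, Generalized event-chain Monte Carlo, J. Chem. Phys. **140**, 054116 (2014).

[6] H. Suwa, Discrete event-chain Monte Carlo algorithm, arXiv:2611.41876 (2026).

[7] A. C. Maggs, Event-chain Monte Carlo and the true self-avoiding walk, Phys. Rev. E **111**, 054104 (2025).

[8] B. Tóth, The "true" self-avoiding walk with bond repulsion on $\mathbb Z$: Limit theorems, Ann. Probab. **23**, 1523 (1995).

[9] B. Tóth and W. Werner, The true self-repelling motion, Probab. Theory Relat. Fields **111**, 375 (1998).

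[10] A. Eberle and F. Lörler, Convergence rates of self-repellent random walks, their local time and Event Chain Monte Carlo, arXiv:2511.23453 (2025).

[11] F. H. L. Essler and W. Krauth, Lifted TASEP: A solvable paradigm for speeding up many-particle Markov chains, Phys. Rev. X **14**, 041035 (2024).

[12] B. Massoulié, C. Erignoux, C. Toninelli, and W. Krauth, Velocity trapping in the lifted TASEP and the true self-avoiding random walk, Phys. Rev. Lett. **135**, 127102 (2025).

[13] S. L. Lu and H.-T. Yau, Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics, Commun. Math. Phys. **156**, 399 (1993).

[14] W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, Math. Ann. **296**, 625 (1993).

[15] C. Kipnis and S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, Commun. Math. Phys. **104**, 1 (1986).

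[16] O. Johnson, Maximal correlation and the rate of Fisher information convergence in the Central Limit Theorem, arXiv:1905.11913 (2019).

[17] D. L. Burkholder, Distribution function inequalities for martingales, Ann. Probab. **1**, 19 (1973).

[18] R. Bauerschmidt, J. Park, and P.-F. Rodriguez, The Discrete Gaussian model, I. Renormalisation group flow at high temperature, Ann. Probab. **52** (2024); arXiv:2202.02286.
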